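\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Gini}{Gini}
\DeclareMathOperator{\Pietra}{Pietra}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[]{Sharp bounds on the increase in parasite aggregation caused by density-dependent deaths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under homogeneous Poisson infection, stronger density dependence in parasite deaths is known to reduce equilibrium aggregation in the Lorenz order at a fixed mean. We determine how far this can fail when infections and host lifetimes are arbitrary but unaffected by the burden, and burdens are pooled over time. Suppose two non-decreasing death-rate sequences give the same mean, and their ratio is non-decreasing with elasticity at most $\Delta$. Then the Pietra index increases by a factor of at most $1+\Delta$ and the Gini index by a factor of at most $1+2\Delta$. Both constants are best possible for every $\Delta$, even for Poisson infections with a periodic rate. In contrast, within the Conway-Maxwell-Poisson and Bessel families of death rates, stronger density dependence at a fixed mean never increases the variance-to-mean ratio.
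\end{abstract}

\maketitle

\section{Introduction}

A host is born without parasites and acquires them at the points of an infection process. While it carries $m$ parasites, each of them dies at rate $\sigma(m)$. Throughout, a \emph{death-rate sequence} $\sigma$ is positive and non-decreasing, and $d(m)=m\sigma(m)$, with $d(0)=0$, is the total death rate. The burden affects neither the infections nor the survival of the host. Models of this type were studied by \citet{AG} and \citet{BP}.

When infections form a Poisson process of constant rate $\phi$, the burden has the limiting distribution
\begin{equation}
\pi_m(\phi,\sigma)\propto \frac{\phi^m}{d(1)\cdots d(m)},\qquad m\ge0. \label{eq:pi}
\end{equation}
The power rates $\sigma(m)=am^{\nu-1}$, $\nu\ge1$, give the Conway-Maxwell-Poisson distribution. The linear rates $\sigma(m)=a(\nu+m)$, $\nu>-1$, give the Bessel distribution.

\citet{BP} showed that (\ref{eq:pi}) is under-dispersed unless $\sigma$ is constant, and \citet{DG} compared the Conway-Maxwell-Poisson distribution with the Poisson in the convex order. \citet{CM} obtained a comparison between two general death-rate sequences. Since (\ref{eq:pi}) is unchanged when $\phi$ and $\sigma$ are multiplied by the same constant, their Theorem 1 can be stated with a common infection process. Let $X_1$ and $X_2$ have distributions $\pi(\phi,\sigma_1)$ and $\pi(\phi,\sigma_2)$, and put
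\[
r(m)=\sigma_1(m)/\sigma_2(m).
\]
If $r$ is non-decreasing and $\E X_1=\E X_2$, then $X_1\le_{\rm cx}X_2$, that is, $\E\psi(X_1)\le\E\psi(X_2)$ for all convex $\psi$. At equal means this is the Lorenz order \citep{AS}. It therefore orders the following two indices, whose use for parasites stems from the view of aggregation proposed by \citet{Poulin}.

\begin{definition}
Let $X\ge0$ have mean $\mu\in(0,\infty)$ and let $X'$ be an independent copy of $X$. The \emph{Gini index} and the \emph{Pietra index} of $X$ are
\[
\Gini(X)=\frac{\E|X-X'|}{2\mu},\qquad \Pietra(X)=\frac{\E|X-\mu|}{2\mu}.
\]
\end{definition}

The proof of \citet{CM} uses the likelihood ratio of two distributions of the form (\ref{eq:pi}), as do the general criteria of \citet{Whitt} and \citet{Derbazi}. Lorenz orderings with clumped infections were obtained by \citet{M24,M25} from compound Poisson representations, in models where parasites die independently. We ask what remains of the conclusion of \citet{CM} when the infection process is unrestricted, so that neither tool is available.

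\begin{definition}\label{def:model}
A \emph{life history} consists of a lifetime $T\in(0,\infty)$ and finitely many infection times in $[0,T)$, repeated when parasites arrive together. Given the life history, the burden $X(t)$ starts from zero, rises by one at each infection and falls by one at rate $d(X(t))$. An \emph{exposure model} is either of the following.
\begin{enumerate}[(a)]
\item A \emph{host population} is any distribution of life histories with $\E T<\infty$. The burden $X$ of a randomly sampled host has distribution
\begin{equation}
\PP(X=m)=\frac1{\E T}\,\E\int_0^T\mathbf 1\{X(t)=m\}\,dt. \label{eq:pool}
\end{equation}
\item In a \emph{seasonal model}, infections form a Poisson process with a continuous periodic rate $\phi(t)$. The distribution of $X$ is the limit of (\ref{eq:pool}) as a deterministic $T$ tends to infinity.
\end{enumerate}
\end{definition}

The limit in (b) exists, and all moments converge. Indeed, if $L$ is the period, then $X(t+kL)$ is stochastically increasing in $k$ and is dominated by a Poisson variable with mean $\sup\phi/\sigma(1)$. For constant $\phi$ the limit is (\ref{eq:pi}). Case (a) allows clumping, seasonality, age dependence and differences in exposure between hosts, in any combination.

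From now on, $X_1$ and $X_2$ are the burdens given by death-rate sequences $\sigma_1$ and $\sigma_2$ in the same exposure model. We measure the added density dependence by a number $\Delta>0$ such that
\begin{equation}
r(m)\ \text{is non-decreasing and}\ r(m)/m^{\Delta}\ \text{is non-increasing}. \label{eq:Delta}
\end{equation}
In other words, the elasticity of $r$ lies between $0$ and $\Delta$. For power rates one can take $\Delta=\nu_1-\nu_2$. Under (\ref{eq:Delta}), and at equal means, we prove
\[
\Pietra(X_1)\le(1+\Delta)\Pietra(X_2),\qquad \Gini(X_1)\le(1+2\Delta)\Gini(X_2)
\]
(Theorem \ref{thm:upper}). We then construct seasonal models showing that neither constant can be reduced (Theorem \ref{thm:sharp}). In particular, as $\Delta$ grows, density dependence can increase either index by an arbitrarily large factor. The variance is more robust. For a class of pairs that includes the power family and the linear family, it is ordered at equal means in every exposure model (Theorem \ref{thm:var}).

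\section{Main results}

\subsection{Comparing tail probabilities}

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The first lemma follows a weighted sum of tail probabilities through time. This device is familiar from the work of \citet{Zeifman} on convergence rates of birth-death processes.

\begin{lemma}\label{lem:tail}
Let $r$ be non-decreasing and put $u_m=\PP(X_2\ge m)-\PP(X_1\ge m)$. Let $\omega$ be a non-decreasing sequence with $0\le\omega(m)\le m$ for $m\geq 0$, such that $\omega(m)/d_1(m)$ is non-increasing for $m\ge1$. Then, in any exposure model and for either choice of sign,
\begin{equation}
\sum_{m\ge1}\{\omega(m)-\omega(m-1)\}\,u_m^{\pm}\le \E\left[\omega(X_2)\left(1-\frac1{r(X_2)}\right)^{\pm}\right], \label{eq:tail}
\end{equation}
where the integrand on the right is zero when $X_2=0$.
\end{lemma}

\begin{proof}
Fix a life history, so that only finitely many states occur. Put $u_m(t)=\PP(X_2(t)\ge m)-\PP(X_1(t)\ge m)$. Between infections, the derivative of $\PP(X_i(t)\ge m)$ is $-d_i(m)\PP(X_i(t)=m)$. Hence
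\[
\dot u_m=d_1(m)\left\{u_{m+1}-u_m+\left(1-\frac1{r(m)}\right)\PP(X_2(t)=m)\right\}.
\]
It follows that, for almost every $t$,
\[
\frac{d}{dt}u_m^{\pm}\le d_1(m)\left\{u_{m+1}^{\pm}-u_m^{\pm}+\left(1-\frac1{r(m)}\right)^{\pm}\PP(X_2(t)=m)\right\}.
\]
Let $V(t)=\sum_{m\ge1}\omega(m)u_m^{\pm}(t)/d_1(m)$. Summation by parts gives
\[
\dot V\le-\sum_{m\ge1}\{\omega(m)-\omega(m-1)\}u_m^{\pm}(t)+\E\left[\omega(X_2(t))\left(1-\frac1{r(X_2(t))}\right)^{\pm}\right].
\]
An infection replaces $(u_1,u_2,\ldots)$ by $(0,u_1,u_2,\ldots)$. This does not increase $V$, because $\omega/d_1$ is non-increasing. As $V(0)=0\le V(T)$, the right side of the last display has a non-negative integral over $[0,T]$.

Averaging over life histories and using the convexity of $x\mapsto x^\pm$ gives (\ref{eq:tail}) for a host population. For a seasonal model, let $T\to\infty$. Fatou's lemma applies on the left, and the integrand on the right has at most linear growth.
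\end{proof}

The choice $\omega(m)=m$ has two consequences that we use below. First, multiplying a death-rate sequence by a constant $c$ changes the mean $\mu$ by at most $|1-1/c|\,\mu$. Second, if $r-1$ does not take both signs, then neither does the sequence $u_m$, so equal finite means force $X_1\stackrel d=X_2$. When proving an inequality at equal means, we may therefore assume that
\begin{equation}
r(1)<1<r(k)\quad\text{for some }k. \label{eq:cross}
\end{equation}
For every such pair of death rates, the convex order can fail.

\begin{example}\label{ex:all}
Assume (\ref{eq:cross}). Consider a host that receives one parasite at birth, receives $k$ more at age $\tau$, and dies at age $\tau+1$. Its expected time with burden $k+1$ is
\[
e^{-\tau\sigma_i(1)}\int_0^1e^{-td_i(k+1)}\,dt,
\]
which is larger for $i=1$ than for $i=2$ once $\tau$ is large.

Now consider $\int_0^T\{\E X_1(t)-\E X_2(t)\}\,dt$. It is positive for a host whose only infection is one parasite at birth. It is negative for a sufficiently short-lived host whose only infection is $k$ parasites at birth. Mixing the first life history with one of these two, we obtain a population with $\E X_1=\E X_2$ and $\E(X_1-k)^+>\E(X_2-k)^+$.
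\end{example}

\subsection{Bounds for the Gini and Pietra indices}

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:Delta}). In any exposure model with $0<\E X_1=\E X_2<\infty$,
\[
\Pietra(X_1)\le(1+\Delta)\Pietra(X_2)\qquad\text{and}\qquad\Gini(X_1)\le(1+2\Delta)\Gini(X_2).
\]
\end{theorem}

\begin{proof}
We may assume (\ref{eq:cross}). Extend $r$ to $[1,\infty)$ by interpolating $\log r$ linearly in $\log m$, and choose $x_*$ with $r(x_*)=1$. By (\ref{eq:Delta}), $\log r(m)$ lies between $0$ and $\Delta\log(m/x_*)$ for every $m\ge1$. Since the means are equal, we can define
\[
A(y)=\E(X_1-y)^+-\E(X_2-y)^+=\E(y-X_1)^+-\E(y-X_2)^+.
\]
We claim that
\begin{equation}
A(y)\le\begin{cases}\Delta\,\E(X_2-x_*)^+,&0\le y\le x_*,\\ \Delta\,\E(x_*-X_2)^+,&y\ge x_*.\end{cases} \label{eq:hinge}
\end{equation}

For $y\le x_*$, take $\omega(m)=\min(m,y)$. Then $\omega(m)/d_1(m)=\min(1,y/m)/\sigma_1(m)$ is non-increasing, and $A(y)=\sum_m\{\omega(m)-\omega(m-1)\}u_m$. Apply (\ref{eq:tail}) with the plus sign. The integrand vanishes for $m\le x_*$. For $m>x_*$ it is at most
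\[
x_*\log r(m)\le\Delta x_*\log(m/x_*)\le\Delta(m-x_*).
\]

For $y\ge x_*$, take $\omega(m)=m\min(r(m),1)$. This is non-decreasing, and $\omega/d_1=1/\max(\sigma_1,\sigma_2)$ is non-increasing. For $m>y$ we have $\omega(m)=m$, so $\omega(m)-\omega(m-1)\ge1$. Thus
\[
A(y)\le\sum_{m>y}u_m^-\le\sum_{m\ge1}\{\omega(m)-\omega(m-1)\}u_m^-.
\]
Apply (\ref{eq:tail}) with the minus sign. The integrand vanishes for $m\ge x_*$. For $1\le m<x_*$ it is
\[
m\{1-r(m)\}\le\Delta m\log(x_*/m)\le\Delta(x_*-m).
\]
This proves (\ref{eq:hinge}).

Let $\mu$ be the common mean. Whichever side of $x_*$ it lies on, (\ref{eq:hinge}) gives
\[
A(\mu)\le\Delta\,\E(X_2-\mu)^+=\Delta\,\E(\mu-X_2)^+.
\]
As $\Pietra(X_i)=\E(X_i-\mu)^+/\mu$, the first inequality follows.

For the second, take $X_1,X_2$ and their copies $X_1',X_2'$ independent, and put $M_i=\E|X_i-X_i'|$. By (\ref{eq:hinge}),
\begin{align*}
\E A(X_2')&\le\Delta\left\{\PP(X_2\le x_*)\,\E(X_2-x_*)^++\PP(X_2>x_*)\,\E(x_*-X_2)^+\right\}\\
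&=\Delta\,\E\left[(X_2-X_2')\mathbf 1\{X_2'\le x_*<X_2\}\right]\le\Delta M_2/2.
\end{align*}
Since $\E|X_1-y|=\E|X_2-y|+2A(y)$, we obtain $\E|X_1-X_2'|\le(1+\Delta)M_2$. Writing each absolute difference as a sum of indicators shows that
\[
2\,\E|X_1-X_2'|-M_1-M_2=2\sum_{m\ge1}u_m^2\ge0.
\]
Hence $M_1\le(1+2\Delta)M_2$.
\end{proof}

\subsection{Sharpness under seasonal infection}

The extremal examples are built on the following mechanism. A brief rise in the infection rate, followed by a compensating dip, leaves almost no trace when deaths are density independent. With density dependence, extra parasites die while the burden is raised. The dip then leaves the host with a deficit that lasts for about one parasite lifetime.

We use two lemmas to reduce the construction to a calculation with finitely supported random variables. Let $W(Y,Z)$ be the quadratic Wasserstein distance between the distributions of $Y$ and $Z$. Let $\|\cdot\|$ be the root mean square of a periodic function over one period. The first lemma is a time-averaged form of the fluid limit of \citet{Kurtz}.

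\begin{lemma}\label{lem:fluid}
Let $s:(0,\infty)\to(0,\infty)$ be non-decreasing with at most polynomial growth, and put $D(x)=xs(x)$ and $D(0)=0$. Consider the seasonal model with $\sigma(m)=s(m/n)$ and $\phi=n\lambda$, where $0\le\lambda\le2$. Let $x(t)$ be a positive Lipschitz function with the same period as $\lambda$ and with $s(x(t))\ge1/2$. If $U$ is uniform over one period, then
\[
W(X/n,x(U))^2\le4\,\|\dot x-\lambda+D(x)\|^2+8/n.
\]
\end{lemma}

\begin{proof}
Put $\xi=X(t)/n$, $e=\dot x-\lambda+D(x)$ and $V(t)=\E(\xi-x)^2$. The forward equation gives, almost everywhere,
\[
\dot V=-2\,\E[(\xi-x)(D(\xi)-D(x))]-2e\,\E(\xi-x)+\{\lambda+\E D(\xi)\}/n.
\]
Since $s$ is non-decreasing, $(\xi-x)(D(\xi)-D(x))\ge s(x)(\xi-x)^2$. Also $2|e|V^{1/2}\le V/2+2e^2$. Therefore
\[
\dot V\le-V/2+2e^2+\{\lambda+\E D(\xi)\}/n.
\]
Deaths cannot outnumber infections, so $\int_0^T\E D(\xi)\,dt\le2T$. It follows that
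\[
\limsup_{T\to\infty}\frac1T\int_0^TV\,dt\le4\|e\|^2+8/n.
\]
Sampling $\xi$ and $x$ at a common uniform time in $[0,T]$, and letting $T\to\infty$, gives the result.
\end{proof}

\begin{lemma}\label{lem:real}
Let $b,g:\mathbb R\to\mathbb R$ be non-decreasing Lipschitz functions, with $g$ having Lipschitz constant at most $\Delta$. Put $f_2(y)=y+b(y)$ and $f_1=f_2+g$. Let $Y_1,Y_2,J$ be random variables taking finitely many values, such that $Y_2-Y_1$ is a function of $J$ and
\begin{equation}
\E[f_1(Y_1)\mid J]=\E[f_2(Y_2)\mid J],\qquad \E Y_1=\E Y_2. \label{eq:balance}
\end{equation}
Then for each $\eta\in(0,1)$ there are $\varepsilon>0$, $n\ge1$, $\gamma\in\mathbb R$ and a seasonal model with $|\phi/n-1|\le\eta$ in which the death-rate sequences
\begin{equation}
\sigma_2(m)=\exp\left\{\varepsilon b\left(\frac{\log(m/n)}\varepsilon\right)\right\},\qquad
\sigma_1(m)=\sigma_2(m)\exp\left\{\varepsilon g\left(\frac{\log(m/n)}\varepsilon\right)+\varepsilon\gamma\right\} \label{eq:rates}
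\end{equation}
satisfy (\ref{eq:Delta}), $\E X_1=\E X_2$, and
\[
W\left(\frac{X_i-n}{\varepsilon n},\,Y_i\right)\le2\eta,\qquad i=1,2.
\]
\end{lemma}

\begin{proof}
Both sequences in (\ref{eq:rates}) are non-decreasing. Condition (\ref{eq:Delta}) holds because $\log r$ is a non-decreasing $\Delta$-Lipschitz function of $\log m$. We keep $\gamma\in[-\eta,\eta]$ free, and use it at the end to match the means. All estimates below are uniform in $\gamma$.

For each value $j$ of $J$, let $z_j(\gamma)$ be the solution $z$ of
\[
\E[f_1(Y_2-z)+\gamma-f_2(Y_2)\mid J=j]=0.
\]
As $f_1(y)-y$ is continuous and non-decreasing, the solution exists, is unique, and is a strictly increasing $1$-Lipschitz function of $\gamma$. Put $Y_1^\gamma=Y_2-z_J(\gamma)$. By (\ref{eq:balance}), $Y_1^0=Y_1$. Hence
\begin{equation}
|Y_1^\gamma-Y_1|\le\eta,\qquad \E Y_1^{\eta}<\E Y_2<\E Y_1^{-\eta}. \label{eq:gap}
\end{equation}

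\emph{Step 1: periodic profiles.} Let $K$ be a large integer. Divide the period $[0,K)$ into intervals of lengths $K\PP(J=j)$, called seasons, and divide each season into $K^2$ equal cells. Let $y(t)$ be a step function whose distribution over each cell of season $j$ is that of $Y_2$ given $J=j$. Let $\zeta(t)=z_j(\gamma)$ in season $j$. Extend both functions periodically. Then $y(U)$ is distributed as $Y_2$, and $y(U)-\zeta(U)$ as $Y_1^\gamma$.

The bounded function $h=f_1(y-\zeta)+\gamma-f_2(y)$ integrates to zero over each cell. So
\[
z(t)=\int_{t-1}^t\zeta(t')\,dt'+\int_0^th(t')\,dt'
\]
is periodic and Lipschitz, and its second term is $O(1/K)$. Its first term equals $\zeta(t)$, and has zero derivative, except within unit distance of a change of season. Consequently
\[
\|z-\zeta\|+\|\dot z-h\|=O(K^{-1/2}).
\]
Choose a smooth periodic function $y_2$, not depending on $\gamma$, with $\|y_2-y\|\le1/K$ and $\sup|y_2|\le\sup|y|$. Put $y_1=y_2-z$. The functions $y_1,y_2$ are bounded uniformly in $K$. Since $f_1$ and $f_2$ are Lipschitz,
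\begin{equation}
\|y_1-(y-\zeta)\|+\|f_1(y_1)+\gamma-f_2(y_2)-\dot z\|=O(K^{-1/2}). \label{eq:resid}
\end{equation}

\emph{Step 2: the infection rate.} Write (\ref{eq:rates}) as $\sigma_i(m)=s_i(m/n)$, and put $D_i(x)=xs_i(x)$ and $x_i=1+\varepsilon y_i$. As $\varepsilon\to0$, we have $s_i(x_i)=1+O(\varepsilon)$ and
\[
D_2(x_2)=1+\varepsilon f_2(y_2)+O(\varepsilon^2),\qquad D_1(x_1)=1+\varepsilon\{f_1(y_1)+\gamma\}+O(\varepsilon^2).
\]
Define $\lambda=\dot x_2+D_2(x_2)$ and $\phi=n\lambda$. This rate is continuous and does not depend on $\gamma$. For fixed $K$ and small enough $\varepsilon$, we have $|\lambda-1|\le\eta$. Moreover,
\[
\dot x_1-\lambda+D_1(x_1)=\varepsilon\{f_1(y_1)+\gamma-f_2(y_2)-\dot z\}+O(\varepsilon^2).
\]
Lemma \ref{lem:fluid} and (\ref{eq:resid}) now give
\begin{equation}
W\left(\frac{X_1-n}{\varepsilon n},Y_1^\gamma\right)+W\left(\frac{X_2-n}{\varepsilon n},Y_2\right)=O\left(K^{-1/2}+\varepsilon+\frac1{\varepsilon\sqrt n}\right). \label{eq:error}
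\end{equation}

\emph{Step 3: matching the means.} Choose $K$, then $\varepsilon$, then $n$, so that (\ref{eq:error}) is less than $\eta$ and less than both numbers $|\E Y_1^{\pm\eta}-\E Y_2|$. By (\ref{eq:gap}), $\E X_1-\E X_2$ has opposite signs at $\gamma=\pm\eta$. It is continuous in $\gamma$, by the first consequence of Lemma \ref{lem:tail}, so it vanishes for some $\gamma\in(-\eta,\eta)$. For this $\gamma$, the bounds on $W$ follow from (\ref{eq:gap}) and (\ref{eq:error}).
\end{proof}

The functionals $\E|Y-\E Y|$, $\E|Y-Y'|$ and $\Var Y$ are continuous with respect to $W$. Suppose $Y_2$ is not constant, and let $\eta\to0$ in Lemma \ref{lem:real}. As the means are equal,
\begin{equation}
\frac{\Pietra(X_1)}{\Pietra(X_2)}\to\frac{\E|Y_1-\E Y_1|}{\E|Y_2-\E Y_2|},\qquad
\frac{\Gini(X_1)}{\Gini(X_2)}\to\frac{\E|Y_1-Y_1'|}{\E|Y_2-Y_2'|},\qquad
\frac{\Var X_1}{\Var X_2}\to\frac{\Var Y_1}{\Var Y_2}. \label{eq:ratios}
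\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $\Delta>0$ and $\delta>0$. Take suprema over all seasonal models with $0<\sup\phi\le(1+\delta)\inf\phi$ and all pairs of death-rate sequences satisfying (\ref{eq:Delta}) and $\E X_1=\E X_2$. Then
\[
\sup\frac{\Pietra(X_1)}{\Pietra(X_2)}=1+\Delta,\qquad\sup\frac{\Gini(X_1)}{\Gini(X_2)}=1+2\Delta.
\]
If we also require $\sigma_2\equiv1$, then the first supremum is unchanged, the second is at least $1+\Delta$, and $\sup\Var X_1/\Var X_2\ge1+\Delta/4$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper} and (\ref{eq:ratios}), it is enough to exhibit suitable $b,g,Y_1,Y_2,J$. We refer to the values of $J$ as seasons. Each construction has a parameter $\theta$, and asymptotic statements refer to $\theta\downarrow0$. We use the elementary bounds
\begin{equation}
2\,\PP(Y=0)\,\E|Y|\le\E|Y-Y'|\le2\,\E|Y|. \label{eq:rare}
\end{equation}

First take $b=0$, so that $\sigma_2\equiv1$. Given any $Y_1$ and $J$, put $c=\Delta\E Y_1^+$ and $g(y)=\Delta y^+-c$. The hypotheses of Lemma \ref{lem:real} then hold with $Y_2$ defined by
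\[
Y_2+c=Y_1+\Delta\,\E[Y_1^+\mid J].
\]

\emph{Pietra index.} Let seasons 1 and 2 each have probability $\theta$. In season 1, let $Y_1=1/\theta$ with conditional probability $\theta$, and $Y_1=-\Delta$ otherwise. Let $Y_1=-1$ in season 2, and $Y_1=0$ in the remaining season. Then $Y_2+c$ equals $1/\theta+\Delta$ with probability $\theta^2$, equals $-1$ with probability $\theta$, and is otherwise zero. Its mean is $\theta^2\Delta>0$, while $\E Y_1=-\theta(1-\theta)\Delta<0$. Thus
\[
\E(Y_2-\E Y_2)^+\sim\theta,\qquad\E(\E Y_1-Y_1)^+\sim(1+\Delta)\theta,
\]
and the ratio of mean absolute deviations tends to $1+\Delta$.

\emph{Gini index with $\sigma_2\equiv1$.} Delete season 2 from the last construction. Then $Y_1$ and $Y_2+c$ vanish with probability tending to one, $\E|Y_1|\sim(1+\Delta)\theta$ and $\E|Y_2+c|\sim\theta$. By (\ref{eq:rare}), the ratio tends to $1+\Delta$.

\emph{Variance.} In a season of probability $\theta$, let $Y_1=1$ with conditional probability $1/(4+\Delta)$, and $Y_1=-1$ otherwise. Let $Y_1=0$ outside this season. Within the season, $Y_2+c=Y_1+\Delta/(4+\Delta)$ has conditional second moment $4/(4+\Delta)$. So $\Var Y_1\sim\theta$ and $\Var Y_2\sim4\theta/(4+\Delta)$.

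\emph{Gini index in general.} Now take $g(y)=\Delta y^+-\theta$. Let $b(y)=0$ for $y\ge0$ and $b(y)=\theta^3-\theta$ for $y\le-\theta^3$, with linear interpolation between. Use the following three seasons.
\[
\begin{array}{c|c|c|c}
J&\text{probability}&Y_2&Y_1\\\hline
0&1-p-\theta^2&-\theta^3&0\\
1&\theta^2&1/\theta\text{ with probability }\theta,\text{ otherwise }0&Y_2-z\\
2&p&0&\theta/(1+\Delta)
\end{array}
\]
In season 0 we have $f_1(Y_1)=f_2(Y_2)=-\theta$, and in season 2 we have $f_1(Y_1)=f_2(Y_2)=0$. In season 1, provided $\theta^3<z<1/\theta$, the first equation of (\ref{eq:balance}) reads
\[
1-z-(1-\theta)(\theta-\theta^3)+\Delta(1-\theta z)-\theta=1.
\]
Its solution $z$ tends to $\Delta$, so it lies in the required range for small $\theta$. The second equation of (\ref{eq:balance}) reads
\[
\theta^2z=\frac{p\theta}{1+\Delta}+(1-p-\theta^2)\theta^3,
\]
and its solution satisfies $p\sim\Delta(1+\Delta)\theta$. Lemma \ref{lem:real} therefore applies for small $\theta$. Both $Y_1$ and $Y_2+\theta^3$ vanish with probability tending to one, and
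\[
\E|Y_2+\theta^3|\sim\theta^2,\qquad
\E|Y_1|=\theta^2\{1-\theta z+(1-\theta)z\}+\frac{p\theta}{1+\Delta}\sim(1+2\Delta)\theta^2.
\]
By (\ref{eq:rare}), the ratio tends to $1+2\Delta$.
\end{proof}

\citet[Corollary 2]{CM} showed that, under constant infection, density-dependent deaths give no more aggregation than density-independent deaths with the same mean. Letting $\Delta\to\infty$ shows that no constant factor rescues this statement under seasonal infection.

\begin{corollary}
Let $I$ be the Gini index, the Pietra index or the variance-to-mean ratio. For every $M$ there are a seasonal model and a death-rate sequence $\sigma_1$ such that, with $\sigma_2\equiv1$, we have $\E X_1=\E X_2$ and $I(X_1)>M\,I(X_2)$.
\end{corollary}

The death rates used above have a corner. The Gini and Pietra indices can also increase for smooth rates.

\begin{example}[Conway-Maxwell-Poisson rates]\label{ex:cmp}
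Let $1\le\nu_2<\nu_1$, and take $b(y)=(\nu_2-1)y$ and $g(y)=(\nu_1-\nu_2)y$. The sequences (\ref{eq:rates}) are then exactly of the form $\sigma_i(m)=a_im^{\nu_i-1}$. Condition (\ref{eq:balance}) holds when $\E Y_2=0$ and
\[
Y_1=Y_2-(1-\nu_2/\nu_1)\,\E[Y_2\mid J].
\]
Take two seasons, labelled $\pm$, each of probability $\theta$, and a third season with the remaining probability. In season $\pm$, let $Y_2=\pm1/\theta$ with conditional probability $\theta$. In all other cases let $Y_2=0$. Then $\E|Y_2|=2\theta$ and $\E|Y_1|\sim2\theta(2-\nu_2/\nu_1)$. By (\ref{eq:ratios}) and (\ref{eq:rare}), there are seasonal models with equal means in which both indices increase by a factor arbitrarily close to $2-\nu_2/\nu_1$.

This calculation is a version of the classical fact that subtracting a conditional expectation can almost double an $L^1$ norm; see \citet{SS}. The same operation never increases an $L^2$ norm, which suggests looking at the variance.
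\end{example}

\subsection{The variance-to-mean ratio}

The next lemma replaces the positive parts in Lemma \ref{lem:tail} by a quadratic functional. The functional is of the general relative entropy type of \citet{MMP}, applied here to the derivative of the distribution with respect to the death rates.

\begin{lemma}\label{lem:quad}
Let $\sigma^{(\alpha)}$, $0\le\alpha\le1$, be death-rate sequences, continuously differentiable in $\alpha$, with $\sigma^{(0)}=\sigma_2$ and $\sigma^{(1)}=\sigma_1$. Put $\ell_\alpha(m)=\partial_\alpha\log\sigma^{(\alpha)}(m)$. Suppose that, for each $\alpha$,
\[
\psi(m)-\psi(m-1)=\kappa_\alpha(m)\,\ell_\alpha(m),\qquad m\ge1,
\]
where $\kappa_\alpha>0$, $\kappa_\alpha d^{(\alpha)}$ is non-decreasing and $\kappa_\alpha/d^{(\alpha)}$ is non-increasing. Then, for every life history,
\[
\int_0^T\E\psi(X_1(t))\,dt\le\int_0^T\E\psi(X_2(t))\,dt.
\]
\end{lemma}

\begin{proof}
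Both sides are continuous in the infection times, so we may take these to be distinct. Fix $\alpha$ and drop it from the notation. Put
\[
q_m(t)=d(m)\PP(X(t)=m),\qquad w_m(t)=-\partial_\alpha\PP(X(t)\ge m).
\]
When exactly $k$ infections have occurred, $q_m>0$ for $1\le m\le k$, and $q_m=w_m=0$ for $m>k$. Put $v_m=w_m^2/q_m$ for $m\le k$, and $v_m=0$ otherwise. Between infections,
\[
\dot q_m=d(m)(q_{m+1}-q_m),\qquad\dot w_m=\partial_\alpha q_m=\ell(m)q_m+d(m)(w_{m+1}-w_m).
\]
For $m\le k$, writing $\beta=w_m/q_m$, we obtain
\[
\dot v_m=2\ell(m)w_m+d(m)\left(2\beta w_{m+1}-\beta^2q_{m+1}-v_m\right)\le2\ell(m)w_m+d(m)(v_{m+1}-v_m).
\]
Let $V=\sum_m\kappa(m)v_m$. With the convention $\kappa(0)d(0)=0$, summation by parts gives
\[
\dot V\le2\sum_{m\ge1}\kappa(m)\ell(m)w_m-\sum_{m\ge1}\{\kappa(m)d(m)-\kappa(m-1)d(m-1)\}v_m.
\]
The first sum equals $-\partial_\alpha\E\psi(X(t))$.

At an infection, the new value of $v_1$ is zero, and the coefficient of $w_m^2/\PP(X(t)=m)$ in $V$ changes from $\kappa(m)/d(m)$ to $\kappa(m+1)/d(m+1)$. So $V$ does not increase. Since $V(0)=0\le V(T)$,
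\begin{equation}
-\partial_\alpha\int_0^T\E\psi(X(t))\,dt\ge\frac12\int_0^T\sum_{m\ge1}\{\kappa(m)d(m)-\kappa(m-1)d(m-1)\}v_m\,dt\ge0. \label{eq:diss}
\end{equation}
Integrating over $\alpha$ completes the proof.
\end{proof}

If $\psi$ is bounded below and has polynomial growth, then averaging over life histories, or letting $T\to\infty$, gives $\E\psi(X_1)\le\E\psi(X_2)$ in every exposure model.

\begin{theorem}\label{thm:var}
Let $r$ be non-decreasing and suppose one of the following holds.
\begin{enumerate}[(i)]
\item The difference $\sigma_1(m)-\sigma_2(m)$ is an affine function of $m$.
\item We have $r(m)=e^{\ell(m)}$, where $\ell$ is continuously differentiable on $[1,\infty)$, $\ell'$ is positive and non-increasing, and $x^2\ell'(x)$ is non-decreasing.
\end{enumerate}
Then $\Var X_1\le\Var X_2$ in every exposure model with $\E X_1=\E X_2<\infty$.
\end{theorem}

\begin{proof}
We may assume (\ref{eq:cross}). In case (i), we then have $\sigma_1(m)-\sigma_2(m)=a(m-x_*)$ for some $a>0$ and $x_*>1$. In case (ii), let $x_*$ be the zero of $\ell$. Take $\psi(m)=(m-x_*+\frac12)^2$, so that $\psi(m)-\psi(m-1)=2(m-x_*)$. As the means are equal, it suffices to verify the hypotheses of Lemma \ref{lem:quad} for this $\psi$.

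In case (i), take $\sigma^{(\alpha)}=(1-\alpha)\sigma_2+\alpha\sigma_1$ and $\kappa_\alpha=2\sigma^{(\alpha)}/a$. Then $\kappa_\alpha d^{(\alpha)}$ is non-decreasing, and $\kappa_\alpha(m)/d^{(\alpha)}(m)=2/(am)$ is decreasing.

In case (ii), take $\sigma^{(\alpha)}=\sigma_2r^\alpha$ and $\kappa(m)=2(m-x_*)/\ell(m)$, defined by continuity at $x_*$. Since $\ell$ is increasing and concave, $\kappa$ is positive and non-decreasing. The last assumption in (ii) says that $\ell$ is convex as a function of $-1/x$. Hence
\[
\frac{2x_*m}{\kappa(m)}=\frac{\ell(m)-\ell(x_*)}{1/x_*-1/m}
\]
is non-decreasing, so $\kappa(m)/m$ is non-increasing. Both monotonicity conditions of Lemma \ref{lem:quad} follow, because $\sigma^{(\alpha)}$ is non-decreasing.
\end{proof}

\begin{example}[Conway-Maxwell-Poisson rates, continued]
For $\sigma_i(m)=a_im^{\nu_i-1}$ with $1\le\nu_2<\nu_1$, condition (ii) holds with $\ell'(x)=(\nu_1-\nu_2)/x$. At a fixed mean, the variance-to-mean ratio is therefore non-increasing in $\nu$ in every exposure model. This includes the models of Example \ref{ex:cmp}, where the Gini and Pietra indices both increase.
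\end{example}

\begin{example}[Bessel rates]
Condition (i) holds for $\sigma_i(m)=a_i(\nu_i+m)$ with $-1<\nu_1<\nu_2$. It also holds when $\sigma_1$ is of this form and $\sigma_2$ is constant. At a fixed mean, and in every exposure model, the variance-to-mean ratio is therefore non-decreasing in $\nu$ and is at most its value under density-independent deaths.
\end{example}

The variance example in Theorem \ref{thm:sharp} shows that Theorem \ref{thm:var} needs some condition beyond (\ref{eq:Delta}). One convex function is nevertheless ordered without such a condition. As a result, the Lorenz order can fail but cannot be reversed.

\begin{corollary}
Assume (\ref{eq:Delta}), $\E X_1=\E X_2$ and $\E X_2^2<\infty$, and put $H(m)=\sum_{k=1}^m\log r(k)$. In any exposure model,
\[
\E H(X_2)-\E H(X_1)\ge\sum_{m\ge1}\frac{\{\PP(X_2\ge m)-\PP(X_1\ge m)\}^2}{2m}.
\]
In particular, $X_2\le_{\rm cx}X_1$ only if $X_1\stackrel d=X_2$.
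\end{corollary}

\begin{proof}
We may assume (\ref{eq:cross}). Then $H$ is convex, bounded below and $O(m\log m)$. Apply (\ref{eq:diss}) with $\sigma^{(\alpha)}=\sigma_2r^\alpha$, $\kappa=1$ and $\psi=H$. Since $d(m)-d(m-1)\ge d(m)/m$ and $v_m\ge w_m^2/d(m)$, the sum in (\ref{eq:diss}) is at least $\sum_mw_m^2/m$. Also,
\[
\int_0^1w_m(t)\,d\alpha=\PP(X_2(t)\ge m)-\PP(X_1(t)\ge m).
\]
The inequality follows by applying Jensen's inequality to the average over $\alpha$, age and life history, and then Fatou's lemma in the seasonal case.
\end{proof}

\section{Concluding remarks}

Whether density-dependent deaths reduce aggregation depends on the infection process and on the index used. For power and linear death rates, stronger density dependence at a fixed mean never raises the variance-to-mean ratio in any exposure model. The Gini and Pietra indices can rise, and under (\ref{eq:Delta}) their worst-case factors are exactly $1+2\Delta$ and $1+\Delta$.

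These constants are sharp over the class of pairs with a given $\Delta$, and we do not claim that they are sharp for each pair. The extremal examples have large mean burdens, small values of both indices, and infection rates that vary on two time scales. They limit what can be proved in general, but do not indicate the size of the effect in a typical population.

Two constants remain undetermined. For given power rates, the worst-case Pietra factor lies between $2-\nu_2/\nu_1$ and $1+\nu_1-\nu_2$. For the variance under (\ref{eq:Delta}) alone, we have only the lower bound $1+\Delta/4$.

\end{document}
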